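# Learning Supervised PageRank at a Cost Independent of the Graph Size, with and without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of arithmetic operations needed to fit the $m$ parameters of a Supervised PageRank model to accuracy $\varepsilon$. The known bounds are proportional to the total size $n$ of the graphs, and they assume that the loss is convex on a ball. We remove both restrictions. Fix the damping factor, the degrees, and the scales of the features and of the loss. For a convex loss we obtain the bound $\tilde O(m\min\{\varepsilon^{-2},n^{3/4}\varepsilon^{-1/2}\})$, whereas accelerated two-level methods need $\tilde O(mn\varepsilon^{-1/2})$. For a nonconvex loss we find a feasible global $\varepsilon$-minimizer using $e^{O(1/\varepsilon)}$ random starts, each of cost independent of $n$. We also prove two lower bounds. The rate $\varepsilon^{-2}$ is optimal for large graphs, and under Gap-ETH the exponent of our global bound is optimal up to an absolute constant.

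## 1 Introduction

A standard way to rank the nodes of a graph is to compute the stationary distribution of a random walk with restarts, as PageRank does [18]. Supervised random walks [2] and Supervised PageRank [24] let the restart and transition probabilities depend on features of nodes and edges. The coefficients of the features are learned by minimizing a pairwise ranking loss $f$ over a set $Q$ of queries.

Bogolubsky et al. [5] analyzed a two-level method for this problem. Its lower level approximates all stationary distributions, and its upper level is a gradient-free method with an inexact oracle. Their complexity theorem [5, Theorem 2] assumes that $f$ is convex and $L$-smooth near a minimizer lying within distance $R$ of the starting point. It gives
$$\tilde O\left(\frac{m\,ps|Q|}{\alpha}\cdot\frac{LR^2}{\varepsilon}\right)\tag{1.1}$$
operations, where $\alpha$ is the damping factor and $ps$ bounds the number of edges in one graph. They also state an accelerated bound with $\sqrt{LR^2/\varepsilon}$ as the last factor, and they leave globalization by multi-start as an open direction. The later paper [6] adds a gradient method that reaches stationary points without convexity.

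The upper level has since been studied closely, including acceleration [13], the admissible oracle error [19] and lower bounds on oracle calls [9]. The gradient can also be computed at about the cost of one function value by solving an adjoint system, as in [14]. All these approaches process every graph at every iteration. Learning on small subgraphs was proposed in [20], but without a bound on the optimization error for the full loss.

In this paper we strengthen Theorem 2 of [5] in two directions. Our first contribution (Theorem 2) keeps the convexity assumption. It replaces (1.1) by the minimum of a bound independent of the size of the data and an accelerated bound in which the size has exponent $3/4$.

Our second and main contribution (Theorem 3) drops convexity. We find a global $\varepsilon$-minimizer in the feasible set, again at a cost independent of the size of the data. This step is needed because, for linear weights, a loss that is convex on a full-dimensional ball is constant on it (Proposition 1). Theorems 4 and 5 give the lower bounds.

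Several of our tools are known. Sampling PageRank by terminated walks [10], likelihood-ratio gradients [21] and multilevel debiasing [4] are classical. Related combinations appear in reinforcement learning with nonlinear utilities [3, 11, 22]. The exponent $3/4$ is familiar from convex sums of nonconvex functions [1], and our inner loop follows gradient sliding [15].

Random starts with a cost exponential only in the accuracy were used for neural networks in [23], and hardness results of this type for ReLU networks are in [12]. Our Gaussian change of measure is the one used in PAC-Bayesian analysis [17]. The main new ingredients are a global convex majorant of the PageRank loss and a proof that it is nearly tight at a distant random center (Lemmas 3 and 4).

Sections 2 and 3 fix the model and the learning problem. Section 4 introduces the oracles and the convex optimization methods, and Section 5 applies them. Section 6 states the lower bounds, and Section 7 concludes. The longer proofs are in the Appendix.

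## 2 Model description

Each query $q\in Q$ has a directed graph with a set of seeds. We add a *root* with an arc to every seed, so that the weights of the seeds become weights of arcs. Every vertex has at least one outgoing arc. An arc $e$ has a positive weight $w_e$ depending on $\varphi\in\mathbb R^m$. It is traversed with probability $p_e=w_e/\sum_{e'}w_{e'}$, where $e'$ runs over the arcs with the same tail.

The probabilities at the root form a vector $\pi_q^0$, and the others form a matrix $P_q$. The ranking vector solves
$$\pi_q=\alpha\pi_q^0+(1-\alpha)P_q^T\pi_q,\qquad \alpha\in(0,1).\tag{2.1}$$

We write $\varphi=\varphi_0+Rx$ and use $x$ as the variable. The norm $\|\cdot\|$ is Euclidean, and $\mathcal B$ is the unit ball. We use one of two assumptions, each with a known parameter $\rho>0$.

**(A)** On $\mathcal B$, each gradient $\nabla\ln w_e$ has norm at most $\rho$ and is $\rho^2$-Lipschitz.

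**(B)** We have $\ln w_e(x)=\chi_e(\langle a_e,x\rangle)$ with $\|a_e\|\le\rho$. On $[-\rho,\rho]$, the derivative $\chi_e'$ is 1-Lipschitz and $|\chi'_e|\le1$.

All smooth positive weights satisfy (A) for some $\rho$. Under (B) we continue $\chi_e$ along its tangents outside $[-\rho,\rho]$. The model is then defined, and satisfies the bounds in (A), on all of $\mathbb R^m$.

Assumption (B) covers the exponential and logistic weights of [2] on a ball of any radius. It also covers *linear weights* $w_e=\langle\varphi,E_e\rangle$ that are nonnegative on a ball of radius $R'>R$ around $\varphi_0$. For these, take
$$\rho=\frac{R}{R'-R},\qquad a_e=\frac{(1+\rho)RE_e}{\langle\varphi_0,E_e\rangle},\qquad \chi_e(t)=\ln\langle\varphi_0,E_e\rangle+\ln\Big(1+\frac t{1+\rho}\Big).$$
The algorithm of [5] works on the ball of radius $2R$, so for its linear model (B) holds with $\rho=1$. The feasible sets of [6] are covered as well.

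## 3 Learning problem statement

Let $X\subseteq\mathcal B$ be closed and convex, with $0\in X$. We minimize over $X$ the loss of [5]:
$$f(x)=\frac1{|Q|}\sum_q\ell_q(\pi_q(x)),\qquad \ell_q(\pi)=\|(A_q\pi+b_q)_+\|^2.\tag{3.1}$$
A row of $A_q$ represents a judged pair of pages and has two nonzero entries, $1$ and $-1$. The margins $[b_q]_j$ lie in $[0,b]$. Let $x^*$ be a global minimizer on $X$, and let $f^*=f(x^*)$. We use the following parameters:

- $n$ is the total number of arcs and judged pairs over all queries;
- $\bar s$ is the largest out-degree, including the out-degrees of the roots;
- $d$ is the largest number of pairs of one query that contain a given page.

We also put
$$G=2d(1+b),\qquad \kappa=\rho^2/\alpha,\qquad \Lambda=G\kappa/\varepsilon .$$
Throughout, $0<\varepsilon\le G$, and $\tilde O$ hides powers of $\ln((2+\kappa)G/\varepsilon)$.

We count operations on real numbers, including elementary functions and the generation of random numbers. We have random access to the list of outgoing arcs and the list of pairs of each vertex. Evaluating a weight with its gradient, or projecting onto $X$, costs $O(m)$.

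We have $\|A_q\Delta\|_\infty\le\|\Delta\|_1$ and $\|A_q\Delta\|_1\le d\|\Delta\|_1$. Hence probability vectors $\pi,\pi'$ satisfy
$$\|\nabla\ell_q(\pi)\|_\infty\le G,\qquad\|\nabla\ell_q(\pi')-\nabla\ell_q(\pi)\|_\infty\le G\|\pi'-\pi\|_1,\tag{3.2}$$
$$0\le\ell_q(\pi')-\ell_q(\pi)-\langle\nabla\ell_q(\pi),\pi'-\pi\rangle\le\tfrac G2\|\pi'-\pi\|_1^2.\tag{3.3}$$

**Proposition 1.** *Let the weights be linear, and positive on an open convex subset of $\mathbb R^m$. If $f$ is convex on this set, then it is constant on it.*

*Proof.* Regard $f$ as a function of $\varphi$. Since $f(t\varphi)=f(\varphi)$ for $t>0$, we have $\langle\nabla f(\varphi),\varphi\rangle=0$ and $\nabla f(t\varphi)=\nabla f(\varphi)/t$. The tangent plane at $\varphi$ lies below $f$ and also touches it at $t\varphi$ for $t$ near 1. Therefore $\nabla f(t\varphi)=\nabla f(\varphi)$, which forces $\nabla f(\varphi)=0$. ∎

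So for linear weights, convexity is meaningful only on sections that fix the scale of the parameters. We allow $X$ to be such a section.

We now express $f$ through walks. Draw $\tau\ge1$ with $\Pr(\tau=t)=\alpha(1-\alpha)^{t-1}$, and make $\tau$ steps from the root. Call the resulting walk $\omega=(e_1,\dots,e_\tau)$. Denote its law by $\mathsf P_x$ and the corresponding expectation by $\mathbb E_x$, omitting the index $q$. By (2.1), the endpoint $v(\omega)$ has distribution $\pi_q(x)$.

Put $S_x(\omega)=\sum_k\nabla\ln p_{e_k}(x)$. Since $\|S_x\|\le2\rho\tau$, we may differentiate term by term. With $q$ uniform on $Q$, this gives
$$\nabla f(x)=\mathbb E_q\mathbb E_x\big([\nabla\ell_q(\pi_q(x))]_{v(\omega)}\,S_x(\omega)\big).\tag{3.4}$$
Replacing $\tau$ by $\min\{\tau,N\}$ defines vectors $\pi_q^N$ and a loss $f_N$, and (3.4) holds for them too.

**Lemma 1.** *Under (A), the gradient $\nabla f$ is $22G\kappa$-Lipschitz on $\mathcal B$. Moreover, on $\mathcal B$,*
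$$|f-f_N|\le2G(1-\alpha)^N,\qquad\|\nabla f-\nabla f_N\|\le4G\sqrt\kappa\,(1-\alpha)^{N/2}.$$

Thus $22\Lambda$ is an explicit bound for the factor $LR^2/\varepsilon$ in (1.1).

By a *pass* at $y$ we mean the exact computation of all $\pi_q^N(y)$ and of $\nabla f_N(y)$. Given the weights, $f_N$ is computed in $O(nN)$ operations. Reverse-mode differentiation gives its derivatives in all weights at the same cost. So a pass costs $O(n(m+N))$.

## 4 Optimization methods with random-walk oracles

From now on, all sampled walks are truncated at $N$ steps. The difficulty in sampling (3.4) is that $\nabla\ell_q$ depends nonlinearly on the unknown vector $\pi_q$. We reduce this to a scalar problem.

Let $h$ be a 1-Lipschitz function, let $\xi_1,\xi_2,\dots$ be independent copies of a variable $\xi$, and fix an integer $l\ge0$. Put $Y_{-1}=h(0)$ and $Y_k=h(2^{-k}\sum_{i\le2^k}\xi_i)$. For each $k=0,\dots,l$, let
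$$Z(h,\xi)=2^{k+1}(Y_k-Y_{k-1})\quad\text{with probability }2^{-k-1}.$$
With the remaining probability let $Z(h,\xi)=0$. On average this uses $(l+1)/2$ copies of $\xi$.

Both of our oracles draw a uniform query $q$ and a walk $\omega$ with endpoint $v$. They choose $j$ uniformly among the $d_v$ rows with $[A_q]_{jv}\ne0$ and put $c=2d_v[A_q]_{jv}$. If $d_v=0$, the term multiplied by $c$ below is zero. Each copy of $\xi$ uses a fresh walk $\omega'$ with the same query and law as $\omega$.

The *plain oracle* samples from $\mathsf P_x$. It takes $h(t)=(t+[b_q]_j)_+$ and $\xi=[A_q]_{j,v(\omega')}$, and returns
$$g(x)=c\,\big(h(0)+Z(h,\xi)\big)S_x(\omega).$$

The *anchored oracle* is available after a pass at $y$. It samples from $(\mathsf P_x+\mathsf P_y)/2$ and uses
$$\theta(\omega)=\frac{\mathsf P_x(\omega)-\mathsf P_y(\omega)}{\mathsf P_x(\omega)+\mathsf P_y(\omega)},\qquad D=(1+\theta)S_x-(1-\theta)S_y .$$
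It takes $h(t)=(t+[A_q\pi^N_q(y)+b_q]_j)_+$ and $\xi=2\theta(\omega')[A_q]_{j,v(\omega')}$, and returns
$$g(x;y)=\nabla f_N(y)+c\,\big(Z(h,\xi)(1+\theta(\omega))S_x(\omega)+h(0)D(\omega)\big).$$
A call of either oracle costs $O((l+1)m\bar s/\alpha)$ operations on average.

**Lemma 2.** *Put $V=2G\sqrt{(l+1)\kappa}$ and $\mathcal L=80G\kappa\sqrt{l+1}$. Under (A), for $x,y\in\mathcal B$,*
$$\|\mathbb Eg(x)-\nabla f_N(x)\|\le G\sqrt\kappa\,2^{-l/2},\qquad\mathbb E\|g(x)\|^2\le V^2,$$
$$\|\mathbb Eg(x;y)-\nabla f_N(x)\|\le2G\sqrt\kappa\,2^{-l/2},\qquad\mathbb E\|g(x;y)-\mathbb Eg(x;y)\|^2\le\mathcal L^2\|x-y\|^2.$$
*Under (B), this holds for all $x,y\in\mathbb R^m$.*

Now let $F$ be any differentiable convex function on $X$. Suppose that estimates $g_t$ of $\nabla F(x_t)$ have conditional bias at most $\zeta$ and second moment at most $V^2$. The stochastic gradient method starts from $x_0=0$ and sets $x_{t+1}=\Pi_X(x_t-g_t/(V\sqrt M))$. Expanding the squared distance to a minimizer and summing over $t$ gives the standard estimate
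$$\mathbb EF\Big(\frac1M\sum_{t<M}x_t\Big)-\min_XF\le\frac V{\sqrt M}+2\zeta.\tag{4.1}$$

With an anchored oracle we use the following method.

> **Algorithm 1. Anchored accelerated method**
>
> **Input:** positive integers $K,M$ and a constant $\mathcal L$.
>
> Set $\lambda=4\mathcal L/\sqrt M$ and $x_0=v_0=0$. For $k=1,\dots,K$:
>
> 1. Put $T_k(u)=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}u$, $u_0=v_{k-1}$ and $y_k=T_k(u_0)$.
> 2. For $t=0,\dots,M-1$, put $g_t=k\,g(T_k(u_t);y_k)$ and $u_{t+1}=\Pi_X\big(\frac{u_0+Mu_t-g_t/\lambda}{M+1}\big)$.
> 3. Put $\bar u=\frac1M\sum_{t=1}^Mu_t$, $x_k=T_k(\bar u)$ and $v_k=(\bar u+u_M)/2$.
>
> **Output:** $x_K$.

**Theorem 1.** *Let $F$ be convex on $X$, with an $\mathcal L$-Lipschitz gradient. Suppose that for $x,y\in X$ the oracle $g(x;y)$ estimates $\nabla F(x)$ with bias at most $\zeta$ and variance at most $\mathcal L^2\|x-y\|^2$. Then*
$$\mathbb EF(x_K)-\min_XF\le\frac{8\mathcal L}{K^2\sqrt M}+2\zeta .$$

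## 5 Solving the learning problem

In this section $T=\max\{2,2^{10}\kappa G^2/\varepsilon^2\}$ and $l=\lceil\log_2T\rceil$. This ensures $G\sqrt\kappa\,2^{-l/2}\le\varepsilon/32$.

### 5.1 Convex loss

**Theorem 2.** *Assume (A), and let $f$ be convex on $X$. Then a point $\hat x\in X$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$ can be found with a mean number of operations*
$$\tilde O\left(\frac m\alpha\,\min\left\{\bar s\Big(1+\frac{\kappa G^2}{\varepsilon^2}\Big),\ \ n+n^{3/4}\,\bar s^{1/4}\sqrt\Lambda\right\}\right).\tag{5.1}$$

*Proof.* Take $N=\lceil\alpha^{-1}\ln T\rceil$. By Lemmas 1 and 2, both oracles estimate $\nabla f$ with bias $\zeta\le6\varepsilon/32<\varepsilon/4$. The first bound follows from (4.1) with $M=\lceil4V^2/\varepsilon^2\rceil$.

For the second bound, apply Theorem 1 with $M=\lceil n/\bar s\rceil$ and $K=\lceil(16\mathcal L/(\varepsilon\sqrt M))^{1/2}\rceil$. Each outer iteration makes one pass and $M$ oracle calls, so it costs $\tilde O(mn/\alpha)$. Finally, $K=\tilde O(1+(\bar s/n)^{1/4}\sqrt\Lambda)$. ∎

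For fixed $\alpha,\rho,G,\bar s$, the worst-case bounds compare as follows, up to logarithms.

| Method | Operations |
|---|---|
| Theorem 2 of [5] | $mn/\varepsilon$ |
| Accelerated two-level or adjoint method | $mn/\sqrt\varepsilon$ |
| Theorem 2 above | $m\min\{\varepsilon^{-2},\,n^{3/4}/\sqrt\varepsilon\}$ |

Methods based only on passes can still be better in special regimes. Examples are instances with $LR^2\ll G\kappa$, and very small $\varepsilon$, where cutting planes need $\tilde O(m)$ passes.

### 5.2 Nonconvex loss

Assume (B). Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. For a center $z\in\mathbb R^m$ and a vertex $i$, define
$$\Theta_{i,z}(x)=\ln\sum_{e\text{ leaving }i}p_e(z)\exp\psi(\langle a_e,x-z\rangle),\qquad\Psi_z(x)=\mathbb E_q\mathbb E_z\sum_{k=1}^{\tau}\Theta_{i_k,z}(x).$$
Here $i_k$ is the tail of $e_k$, and $\tau\le N$ is the truncated length. Each $\Theta_{i,z}$ is nonnegative. It is convex, being a log-sum-exp of convex functions, and its gradient has norm at most $2\rho$. Hence
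$$U_z(x)=f_N(z)+\langle\nabla f_N(z),x-z\rangle+10G\,\Psi_z(x)$$
is convex in $x$.

**Lemma 3.** *For all $x,z\in\mathbb R^m$, we have $f_N(x)\le U_z(x)\le f_N(x)+20G\,\Psi_z(x)$.*

**Lemma 4.** *Let $u\sim\mathcal N(0,I_m)$ and $80N\sigma^2\rho^2\le1$. Then $\mathbb E\,\Psi_{x+\sigma u}(x)\le14\kappa\sigma^2$ for every $x$.*

The center in Lemma 4 is at distance about $\sigma\sqrt m$ from $x$, yet the bound does not depend on $m$. The proof has to control a dependence: the walk is run at the perturbed point, so it may steer toward arcs whose features correlate with $u$.

The centers in the next algorithm may lie far outside $X$. Minimizing the majorant over $X$ turns each of them into a feasible point.

> **Algorithm 2. Global method for model learning**
>
> **Input:** accuracy $\varepsilon$ and failure probability $\beta\in(0,1)$.
>
> Set $N=\lceil\alpha^{-1}\ln(16G/\varepsilon)\rceil$, $\sigma^2=1/(2500\Lambda)$, $V_1=V+30G\rho/\alpha$, $M=\lceil(16V_1/\varepsilon)^2\rceil$ and
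> $$J=\left\lceil8\,(1+15000\Lambda/m)^{m/2}\ln(2/\beta)\right\rceil .$$
> Repeat $J$ times independently:
>
> 1. Draw $z\sim\mathcal N(0,(\sigma^2+1/m)I_m)$.
> 2. Apply method (4.1), with $V_1$ in place of $V$, to $U_z$ on $X$. Estimate $\nabla U_z(x)$ by $g(z)+10G\sum_k\nabla\Theta_{i_k,z}(x)$, using a fresh query and a walk from $\mathsf P_z$. Call the result $\bar x$.
> 3. Form $\lceil8\ln(2J/\beta)\rceil$ averages, each of $4M$ independent copies of $\langle g(t\bar x),\bar x\rangle$ with $t$ uniform on $[0,1]$. Their median is the score of $\bar x$.
>
> **Output:** the candidate $\hat x$ with the smallest score.

**Theorem 3.** *Assume (B). Without any convexity assumption on $f$, Algorithm 2 returns $\hat x\in X$ such that*
$$f(\hat x)\le\min_Xf+\varepsilon$$
*with probability at least $1-\beta$. Its mean number of operations is*
$$\tilde O\left(\frac{m\bar s}\alpha\Big(1+\frac{\rho^2G^2}{\alpha^2\varepsilon^2}\Big)J\ln\frac{2J}\beta\right),\qquad J=O\left(\Big(1+\frac{C\Lambda}m\Big)^{m/2}\ln\frac2\beta\right),$$
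*where $C$ is an absolute constant.*

Since $(1+C\Lambda/m)^{m/2}\le e^{C\Lambda/2}$, the cost for fixed $\alpha,\rho,G,\varepsilon,\beta$ is $O(m\bar s)$. This is the cost of reading the arcs of a bounded number of vertices. By comparison, a grid search based on Lemma 1 makes $(1+O(\Lambda))^{m/2}$ passes over all the data. Recall that $\bar s$ includes the number of seeds of one query, so a large seed set enters our bounds linearly.

## 6 Lower bounds

The first result shows that a bound independent of $n$ cannot have a better power of $\varepsilon$ than (5.1).

**Theorem 4.** *Fix $\alpha\in(0,1)$. For every sufficiently small $\varepsilon$ there is a family of convex instances satisfying (B), with $m=1$, $\rho=1$, $\bar s=2$, $G\le6$ and $n=\Theta(\varepsilon^{-2})$, that has the following property. Any algorithm that finds an $\varepsilon$-minimizer with probability at least $2/3$ must inspect $\Omega(\varepsilon^{-2})$ graphs in the worst case.*

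Padding the graphs with unreachable vertices extends this to all larger $n$.

The second result is conditional and concerns bit complexity. We use the randomized Gap Exponential Time Hypothesis [8, 16], which asserts that there are constants $c_0,\gamma_0>0$ with the following property. No randomized $O(2^{c_0\nu})$-time algorithm distinguishes, with probability $2/3$, satisfiable 3-CNF formulas in $\nu$ variables from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

**Theorem 5.** *Under Gap-ETH there is a constant $c>0$, depending only on $c_0$ and $\gamma_0$, such that the following holds. Fix any rationals $\alpha\in(0,1/2]$, $\rho\in(0,1]$ and $r>0$. No randomized algorithm finds an $\varepsilon$-minimizer with probability $2/3$ in time*
$$(1+r)^{cm}\cdot\mathrm{poly}(\text{input length})$$
*on all instances with linear weights, nonnegative features, $X=\mathcal B$, $G\le3$ and $\Lambda\le rm$.*

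For such instances Theorem 3 uses $(1+r)^{O(m)}$ starts. So the exponent $m\ln(1+\Lambda/m)$ has the right order for every fixed ratio $\Lambda/m$. Since $c$ does not depend on $\alpha$ or $\rho$, this includes the dependence of the exponent on the damping factor and on $\rho\le1$.

## 7 Conclusion

We have shown that learning Supervised PageRank to a prescribed accuracy requires neither passes over the graphs nor convexity. For a convex loss, the size-independent bound has the optimal power of $\varepsilon$. For a general loss, multi-start with a convex majorant is globally correct, and its exponent is optimal under Gap-ETH. Our results are theoretical, and the constants are not optimized. We do not know whether the exponent $3/4$ in (5.1), or the polynomial factors in $1/\alpha$, can be improved.

## 8 Appendix

We use the chain rule for the Kullback–Leibler divergence, Pinsker's inequality $\|\mathbb P-\mathbb Q\|_1^2\le2\,\mathrm{KL}(\mathbb P\|\mathbb Q)$, and the entropy inequality
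$$\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^Y\tag{8.1}$$
for $\mathbb P$-integrable $Y$; see [7, Chapter 4]. Auxiliary notation is local to each proof.

### 8.1 Proof of Lemma 1

Fix $q$. The moment bounds (8.2) and (8.3) below use only $\mathbb E\tau\le1/\alpha$ and $\mathbb E\tau^2\le2/\alpha^2$. So they hold for truncated walks as well.

At any vertex,
$$\nabla\ln p_e=\nabla\ln w_e-\sum_{e'}p_{e'}\nabla\ln w_{e'}.$$
For $e\sim p$, this vector has mean zero, second moment at most $\rho^2$ and norm at most $2\rho$. It is also $3\rho^2$-Lipschitz. Indeed, differentiate the sum along a unit-speed segment. Almost everywhere, the result is an average of derivatives of $\nabla\ln w_{e'}$ plus a covariance matrix applied to the direction. Each of these has norm at most $\rho^2$.

Given $\tau$, the partial sums $S^{(k)}$ of $S_x$ form a martingale under $\mathsf P_x$. Hence $\mathbb E\|S^{(k)}\|^2\le k\rho^2$. Expanding the fourth power gives
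$$\mathbb E\|S^{(k+1)}\|^4\le\mathbb E\|S^{(k)}\|^4+10\rho^2\,\mathbb E\|S^{(k)}\|^2+8\rho^4,$$
so $\mathbb E\|S^{(k)}\|^4\le8k^2\rho^4$. With $\Xi_x=\|S_x\|^2+\rho^2\tau$, we obtain
$$\mathbb E_x\|S_x\|^2\le\kappa,\qquad\mathbb E_x\Xi_x\le2\kappa,\qquad\mathbb E_x\Xi_x^2\le36\kappa^2.\tag{8.2}$$

Let $\delta=\|x-y\|$. For every walk,
$$\|S_x-S_y\|\le3\rho^2\tau\delta,\qquad|\ln(\mathsf P_x/\mathsf P_y)|\le\|S_x\|\delta+\tfrac32\rho^2\tau\delta^2.$$
Since $\theta=\tanh(\frac12\ln(\mathsf P_x/\mathsf P_y))$, it follows that
$$|\theta|\le\|S_x\|\delta+\min\{1,\rho^2\tau\delta^2\}\le(\|S_x\|+\rho\sqrt\tau)\delta\le\sqrt{2\Xi_x}\,\delta .$$
The identity $D=2\theta S_x+(1-\theta)(S_x-S_y)$ then gives $\|D\|\le9\Xi_x\delta$. By symmetry, both bounds also hold with $\Xi_y$. Writing $\bar{\mathbb E}$ for expectation under $(\mathsf P_x+\mathsf P_y)/2$, we get
$$\bar{\mathbb E}\theta^2\le4\kappa\delta^2,\qquad\bar{\mathbb E}\|D\|\le18\kappa\delta,\qquad\bar{\mathbb E}\|D\|^2\le2916\kappa^2\delta^2.\tag{8.3}$$

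The densities of $\mathsf P_x$ and $\mathsf P_y$ with respect to the mixture are $1+\theta$ and $1-\theta$. Put $c^x=\nabla\ell_q(\pi_q(x))$. By (3.4), the query $q$ contributes
$$\mathbb E_x[(c^x-c^y)_vS_x]+\bar{\mathbb E}[c_v^yD]$$
to $\nabla f(x)-\nabla f(y)$. We have $\|\pi_q(x)-\pi_q(y)\|_1\le2\bar{\mathbb E}|\theta|\le4\sqrt\kappa\,\delta$. By (3.2), the contribution has norm at most $(4+18)G\kappa\delta$.

Finally, couple a walk with its truncation. They differ with probability $\upsilon=(1-\alpha)^N$. So $\|\pi_q-\pi_q^N\|_1\le2\upsilon$ and $|f-f_N|\le2G\upsilon$. In the difference of the two formulas (3.4), the event $\tau\le N$ contributes at most $2G\upsilon\sqrt\kappa$. By the Cauchy–Schwarz inequality, its complement contributes at most $2G\sqrt{\upsilon\kappa}$. ∎

### 8.2 Proof of Lemma 2

For $k\ge1$, the difference between the means of the first $2^k$ and the first $2^{k-1}$ samples is centered and has variance $2^{-k}\operatorname{Var}\xi$. Thus $\mathbb E(Y_k-Y_{k-1})^2\le2^{-k}\mathbb E\xi^2$, and this also holds for $k=0$. Moreover, $\mathbb EZ=\mathbb EY_l-h(0)$. Therefore
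$$|h(0)+\mathbb EZ-h(\mathbb E\xi)|\le2^{-l/2}\sqrt{\mathbb E\xi^2},\qquad\mathbb EZ^2\le2(l+1)\mathbb E\xi^2.\tag{8.4}$$
We apply (8.4) conditionally on $(q,\omega,j)$.

For both oracles, $h(\mathbb E\xi)=([A_q\pi_q^N(x)+b_q]_j)_+$. Averaging $c\,h(\mathbb E\xi)$ over $j$ gives $[\nabla\ell_q(\pi_q^N(x))]_v$. For the anchored oracle, averaging $c\,h(0)$ gives the same quantity at $y$. So by (3.4), replacing $Z$ with $h(\mathbb E\xi)-h(0)$ would make both oracles unbiased for $\nabla f_N(x)$.

The bias bounds now follow from (8.2), (8.4) and $|c|\le G$. Here we use $|\xi|\le1$ for the plain oracle and $|\xi|\le2$ for the anchored one.

For the plain oracle,
$$\mathbb E\|g(x)\|^2\le4d^2\big(2b^2+4(l+1)\big)\kappa\le V^2.$$
For the anchored oracle, (8.3) gives $\mathbb E\xi^2\le16\kappa\delta^2$, where $\delta=\|x-y\|$. Also $|c|h(0)\le G$ and $\bar{\mathbb E}[(1+\theta)^2\|S_x\|^2]\le2\kappa$. Hence its variance is at most
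$$\mathbb E\|g(x;y)-\nabla f_N(y)\|^2\le2G^2\big(64(l+1)+2916\big)\kappa^2\delta^2\le\mathcal L^2\delta^2.\qquad∎$$

### 8.3 Proof of Theorem 1

Let $u^*$ minimize $F$ on $X$. Fix $k$ and condition on the earlier outer iterations. Put $W_k=k(k+1)/2$ and $\Phi(u)=W_kF(T_k(u))$. Then $\nabla\Phi(u)=k\nabla F(T_k(u))$ is $2\mathcal L$-Lipschitz.

Given $u_t$, the vector $g_t$ estimates $\nabla\Phi(u_t)$ with bias at most $k\zeta$. Its centered part $\eta_t$ has second moment at most $4\mathcal L^2\|u_t-u_0\|^2$.

The point $u_{t+1}$ minimizes over $X$ the $(M+1)\lambda$-strongly convex function
$$\langle g_t,u\rangle+\tfrac\lambda2\|u-u_0\|^2+\tfrac{M\lambda}2\|u-u_t\|^2.$$
Put $r_t=\mathbb E\|u_t-u^*\|^2$, $d_t=\mathbb E\|u_t-u_0\|^2$ and $s_t=\mathbb E\|u_{t+1}-u_t\|^2$. Comparing $u_{t+1}$ with $u^*$ gives
$$\mathbb E\langle g_t,u_{t+1}-u^*\rangle\le\tfrac\lambda2\big(r_0+Mr_t-(M+1)r_{t+1}-d_{t+1}-Ms_t\big).$$
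Convexity and smoothness give
$$\Phi(u_{t+1})-\Phi(u^*)\le\langle\nabla\Phi(u_t),u_{t+1}-u^*\rangle+\mathcal L\|u_{t+1}-u_t\|^2.$$

When $\nabla\Phi(u_t)$ is replaced by $g_t$, the bias adds at most $2k\zeta$. The noise adds
$$-\mathbb E\langle\eta_t,u_{t+1}-u_t\rangle\le\frac{4\mathcal L^2}{M\lambda}d_t+\frac{M\lambda}4s_t .$$
Since $4\mathcal L^2/(M\lambda)\le\lambda/2$ and $\mathcal L\le M\lambda/4$, we obtain
$$\mathbb E\Phi(u_{t+1})-\Phi(u^*)\le\tfrac\lambda2\big(r_0+Mr_t-(M+1)r_{t+1}+d_t-d_{t+1}\big)+2k\zeta.$$
Average over $t<M$, and use $d_0=0$ and convexity:
$$\mathbb E\Phi(\bar u)-\Phi(u^*)\le\lambda r_0-\frac\lambda2\Big(r_M+\frac1M\sum_{t=1}^Mr_t\Big)+2k\zeta\le\lambda\big(\|v_{k-1}-u^*\|^2-\mathbb E\|v_k-u^*\|^2\big)+2k\zeta .$$

Here $\Phi(\bar u)=W_kF(x_k)$ and $\Phi(u^*)\le W_{k-1}F(x_{k-1})+kF(u^*)$. Summing over $k$ and using $\|u^*\|\le1$ gives $W_K(\mathbb EF(x_K)-F(u^*))\le\lambda+2W_K\zeta$. ∎

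### 8.4 Proof of Lemma 3

We first show that bounded random variables with $|\Delta|\le|t|$ satisfy
$$0\le\ln\mathbb Ee^\Delta-\mathbb E\Delta\le2\Theta,\qquad\text{where }\Theta=\ln\mathbb Ee^{\psi(t)}.\tag{8.5}$$
The left inequality is Jensen's. For the right one, note that $e^\Delta-\Delta$ is at most $1+\Delta^2$ when $|\Delta|\le1$, and at most $e^{|\Delta|}$ always. So $e^\Delta\le\Delta+e^{\psi(t)}$. With $\mu=\mathbb E\Delta$,
$$\ln\mathbb Ee^\Delta-\mu\le\Theta+\mu e^{-\Theta}-\mu\le\Theta+|\mu|\min\{1,\Theta\}.$$
If $|\mu|\le1$, the last term is at most $\Theta$. Otherwise $|\mu|\le\psi(\mu)\le\mathbb E\psi(t)\le\Theta$, with the same conclusion.

Now fix a query and a vertex $i$, and write $\Theta=\Theta_{i,z}(x)$. For the arcs leaving $i$, put
$$t_e=\langle a_e,x-z\rangle,\qquad\Delta_e=\ln w_e(x)-\ln w_e(z),\qquad\lambda_e=\chi_e'(\langle a_e,z\rangle)\,t_e.$$
Then $|\Delta_e|\le|t_e|$ and $|\Delta_e-\lambda_e|\le\min\{t_e^2/2,2|t_e|\}\le2\psi(t_e)$. With expectations over $e\sim p(z)$,
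$$\ln\frac{p_e(x)}{p_e(z)}-\langle\nabla\ln p_e(z),x-z\rangle=(\Delta_e-\lambda_e)-\mathbb E(\Delta-\lambda)-\big(\ln\mathbb Ee^\Delta-\mathbb E\Delta\big).$$
By (8.5) and $\mathbb E\psi(t)\le\Theta$, the mean absolute value of this expression is at most $6\Theta$. The last bracket is the divergence between the two transition laws at $i$, so
$$\mathrm{KL}\big(p(z)\,\|\,p(x)\big)\le2\Theta_{i,z}(x).\tag{8.6}$$

Put $W=\mathsf P_x/\mathsf P_z$, $\Sigma=\langle S_z,x-z\rangle$ and $\Psi^q=\mathbb E_z\sum_k\Theta_{i_k,z}(x)$. Summing the one-step estimates along the walk gives
$$\mathbb E_z|\ln W-\Sigma|\le6\Psi^q,\qquad\mathbb E_z(W-1-\ln W)=\mathrm{KL}(\mathsf P_z\|\mathsf P_x)\le2\Psi^q.$$
Since $W-1-\ln W\ge0$, it follows that $\mathbb E_z|W-1-\Sigma|\le8\Psi^q$. Pinsker's inequality gives $\|\pi_q^N(x)-\pi_q^N(z)\|_1^2\le4\Psi^q$.

The first-order Taylor remainder of $\ell_q\circ\pi_q^N$ at $z$ equals
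$$\mathbb E_z\big([\nabla\ell_q(\pi_q^N(z))]_v\,(W-1-\Sigma)\big)$$
plus the remainder in (3.3). Its absolute value is therefore at most $8G\Psi^q+2G\Psi^q$. Averaging over $q$ gives
$$|f_N(x)-f_N(z)-\langle\nabla f_N(z),x-z\rangle|\le10G\,\Psi_z(x),$$
which is the claim. ∎

### 8.5 Proof of Lemma 4

Put $z=x+\sigma u$, and define $t_e$ and $\Delta_e$ as in Section 8.4. At a vertex $i$, let $\mathbb E'$ denote expectation over $e\sim p(x)$. This law does not depend on $u$.

We have $p_e(z)=p_e(x)e^{-\Delta_e}/\mathbb E'e^{-\Delta}$. Jensen's inequality, the Cauchy–Schwarz inequality, and (8.5) applied to $-2\Delta$ give
$$\begin{aligned}\Theta_{i,z}(x)&\le\ln\mathbb E'e^{t^2-\Delta}+\mathbb E'\Delta\\&\le\tfrac12\ln\mathbb E'e^{2t^2}+\tfrac12\big(\ln\mathbb E'e^{-2\Delta}+2\mathbb E'\Delta\big)\le\tfrac54\ln\mathbb E'e^{4t^2}.\end{aligned}\tag{8.7}$$

Condition on $q$ and on the length $\tau\le N$. Put
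$$Y=\sum_{k\le\tau}\Theta_{i_k,z}(x),\qquad\lambda=\frac1{20\tau\sigma^2\rho^2}\ge4 .$$
Let $\mathbb P$ be the joint law of $(u,\omega)$ when the walk is run at $z$. Let $\mathbb Q$ be the joint law when it is run at $x$, independently of $u$. Since $Y\le\tau\sigma^2\rho^2\|u\|^2$, the mean $\mathbb E_{\mathbb P}Y$ is finite. By (8.6) and the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\,\mathbb E_{\mathbb P}Y.$$

For a fixed vertex $i$, apply (8.7) and then Jensen's inequality with the exponent $5\lambda\tau/4\ge1$:
$$\mathbb E_u\exp\big(\lambda\tau\Theta_{i,z}(x)\big)\le\mathbb E'\,\mathbb E_u\exp\frac{\langle a_e,u\rangle^2}{4\rho^2}\le\sqrt2 .$$
By convexity, $e^{\lambda Y}\le\tau^{-1}\sum_k\exp(\lambda\tau\Theta_{i_k,z}(x))$. Under $\mathbb Q$ the vertices $i_k$ are independent of $u$, so $\mathbb E_{\mathbb Q}e^{\lambda Y}\le\sqrt2$.

Now (8.1) gives $\lambda\,\mathbb E_{\mathbb P}Y\le2\,\mathbb E_{\mathbb P}Y+\frac12\ln2$. As $\lambda\ge4$, we conclude that $\mathbb E_{\mathbb P}Y\le(\ln2)/\lambda\le14\tau\sigma^2\rho^2$. It remains to average over $\tau$ and $q$. ∎

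### 8.6 Proof of Theorem 3

Put $\eta=\varepsilon/G\le1$. Then
$$80N\sigma^2\rho^2\le\tfrac{80}{2500}\,\eta\,\big(1+\ln(16/\eta)\big)<1,$$
so Lemma 4 applies. Call $z$ *good* if $\Psi_z(x^*)\le28\kappa\sigma^2$. By Lemma 3, a good center satisfies $U_z(x^*)\le f_N(x^*)+\varepsilon/4$.

*Probability of a good center.* By Lemma 4 and Markov's inequality, the set $E$ of good centers has probability at least $1/2$ under $\mathbb P=\mathcal N(x^*,\sigma^2I)$. Let $\mathbb Q$ be the law used in step 1, and put $y=1/(m\sigma^2)$. At $z=x^*+\sigma u$,
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\frac m2\ln(1+y)+\frac12\left(\frac{\|x^*+\sigma u\|^2}{\sigma^2+1/m}-\|u\|^2\right).$$
Since $\|x^*\|\le1$, the bracket has nonpositive mean under $\mathbb P$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac m2\ln(1+y)$. Applying (8.1) to $\mathbf 1_E\ln(1/\mathbb Q(E))$ gives
$$\mathbb Q(E)\ge\tfrac14(1+y)^{-m}.$$
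By the Cauchy–Schwarz inequality, the bracket is also at most $m$ everywhere. This gives
$$\mathbb Q(E)\ge\tfrac12\big(e(1+y)\big)^{-m/2}.$$
Using the first estimate for $y\le1$ and the second for $y\ge1$, we obtain $\mathbb Q(E)\ge\frac14(1+6y)^{-m/2}$. Here $6y=15000\Lambda/m$.

*Minimizing the majorant.* The estimate in step 2 has bias at most $\varepsilon/32$. Its second term has norm at most $20G\rho\tau$, so the second moment of the estimate is at most $V_1^2$. By (4.1), $\mathbb EU_z(\bar x)-\min_XU_z\le\varepsilon/8$ for every $z$. Given a good center, with probability at least $1/2$ we therefore have
$$f_N(\bar x)\le U_z(\bar x)\le U_z(x^*)+\varepsilon/4\le f_N(x^*)+\varepsilon/2.\tag{8.8}$$
By the choice of $J$, some candidate satisfies (8.8) with probability at least $1-\beta/2$.

*Selecting a candidate.* Each sample in step 3 has mean within $\varepsilon/32$ of $f_N(\bar x)-f_N(0)$, and second moment at most $V^2$. By Chebyshev's inequality, an average is within $\varepsilon/16$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $\beta/(2J)$. So with probability at least $1-\beta/2$, all scores have error at most $\varepsilon/8$.

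When both events hold, $f_N(\hat x)\le f_N(x^*)+3\varepsilon/4$. Lemma 1 gives $|f-f_N|\le\varepsilon/8$, and hence $f(\hat x)\le f^*+\varepsilon$.

The algorithm draws $O(JM\ln(2J/\beta))$ estimates, each of mean cost $O((l+1)m\bar s/\alpha)$. Finally, $M=\tilde O(1+\rho^2G^2/(\alpha\varepsilon)^2)$. ∎

### 8.7 Proof of Theorem 4

Let $X=[-1,1]$ and $z=(1-\alpha)x/2$. We use two graphs.

The first is the cycle $\mathbb Z_4$ with seed $0$, where the steps $\pm1$ have weights $1\pm x/2$. With $\mathrm i$ the imaginary unit, (2.1) gives $\sum_v\mathrm i^v[\pi]_v=\alpha/(1-\mathrm iz)$. Hence
$$u:=[\pi]_1-[\pi]_3=\frac{\alpha z}{1+z^2},\qquad w:=[\pi]_0-[\pi]_2=\frac\alpha{1+z^2},\qquad u^2+w^2=\alpha w .$$

In the second graph, the seed has arcs of weights $1\pm x/2$ to two pages, and both pages lead to an absorbing vertex. Their scores differ by $\alpha z$.

For an integer $t\ge4$, take the following queries, each with one judged pair:

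- $2t^2$ queries with losses $(\alpha+s_qu)^2$, where $s_q\in\{-1,1\}$ and $\sum_qs_q=\pm2t$;
- $t^2$ queries with each of the losses $(\alpha+w)^2$ and $(2\alpha-w)^2$;
- $2t$ queries with each of the losses $(\alpha+\alpha z)^2$ and $(\alpha-\alpha z)^2$.

All the squared expressions are positive, so these losses have the form (3.1). Using $u^2+w^2=\alpha w$, we get
$$f=\mathrm{const}+\frac{\alpha^2}{t+1}\Big(z^2\pm\frac z{1+z^2}\Big).$$
The second derivative of $z/(1+z^2)=\operatorname{Re}(z+\mathrm i)^{-1}$ is at most 2 in absolute value, so $f$ is convex.

The bracket is nonnegative when $\pm x\ge0$, and it is at most $-0.15(1-\alpha)$ at $x=\mp1$. Choose $t+1=\lfloor\alpha^2(1-\alpha)/(10\varepsilon)\rfloor$. Then every $\varepsilon$-minimizer reveals the sign of $\sum_q s_q$.

Arrange the signs $s_q$ uniformly at random. Inspecting a graph reveals at most one of them. While at most $t^2/4$ signs are known, the probabilities that the next one is positive under the two hypotheses lie in $[1/4,3/4]$ and differ by at most $2/t$. So each inspection adds less than $22/t^2$ to the divergence between the transcripts. By Pinsker's inequality, success probability $2/3$ requires divergence at least $2/9$. This takes more than $t^2/100$ inspections. ∎

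### 8.8 Proof of Theorem 5

Take a 3-CNF formula in $\nu$ variables, where $\nu$ is large in terms of the fixed parameters. We may assume that $\gamma_0$ is rational. Split the variables into $m'=\lceil\nu/t\rceil$ blocks of $t$ bits, where the constant $t\ge1$ is chosen at the end. Put $H=2^t$ and $I=\{0,\dots,H-1\}$. We identify assignments with points of $I^{m'}$.

*Parameters.* We use one seed parameter, one neutral edge parameter, and two edge parameters $\varphi_i^\pm$ for each block. This makes $m_0=2m'+2$ parameters. Let $\varphi_0=(1,\dots,1)$ and $R=\rho/2$. Every weight will be a positive multiple of one coordinate, so (B) holds with the given $\rho$. Multiples of the neutral parameter produce any constant rational transition probabilities.

Two arcs with weights $\varphi_i^\pm$ act as a $\pm1$ coin with mean $y_i=(\varphi_i^+-\varphi_i^-)/(\varphi_i^++\varphi_i^-)$. Taking $\varphi_i^\pm=1\pm y_i$ shows that every $y\in[0,\rho/\sqrt{8m'}]^{m'}$ is attained in the feasible ball.

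Let $k$ be the largest odd integer not exceeding $1/\alpha$, so that $k\ge1/(3\alpha)$. Let $Y_i$ be the mean of the majority of $k$ tosses of coin $i$. It is an odd polynomial in $y_i$, and its derivative at zero is
$$k\binom{k-1}{(k-1)/2}2^{1-k}\ge\sqrt{k/2}.$$
Hence $Y_i\ge\frac12\sqrt k\,y_i$ for small $y_i\ge0$. For large $\nu$, every $Y\in[0,h]^{m'}$ is therefore attained, where $h=1/\lceil10\sqrt{m'/\kappa}\rceil$.

*Queries from polynomials.* For a polynomial $P(Y)$, let $|P|$ be the sum of the absolute values of its coefficients. Let $P$ be a rational polynomial of degree at most 2 with $|P|\le1$. We build a tree starting at a single seed.

1. The first transition chooses a monomial, together with its sign, with probability equal to the absolute value of its coefficient. The remaining probability is split equally between the constants $1$ and $-1$.
2. The next $2k$ transitions generate an independent majority for each variable factor of the monomial, with idle steps as needed.
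3. One more transition enters an absorbing page $v_+$ or $v_-$, according to the product of the sign and the majorities.

Then $[\pi]_{v_+}-[\pi]_{v_-}=\gamma P(Y)$, where $\gamma=(1-\alpha)^{2k+2}\ge1/64$. Judge only this pair, with margin $\gamma/2$, and take $P=-\frac12+\frac14z$. Thus every rational polynomial $z$ of degree at most 2 with $|z|\le2$ yields a query with loss $(\gamma^2/16)\,z_+^2$. These queries have $G\le3$.

*Clause penalties.* The function
$$B(u)=2(u+1)_+^2-4(u+\tfrac12)_+^2+4(u-\tfrac12)_+^2-2(u-1)_+^2$$
takes values in $[0,1]$, equals 1 at zero, and vanishes outside $(-1,1)$. For a finite set $S\subset\mathbb Z$, put
$$g_S(u)=1-\sum_{a\in S}B\big(6H^2(u-a)\big).$$
This function is nonnegative and vanishes on $S$. It equals 1 at distance at least $1/(6H^2)$ from $S$.

Put $u_i=HY_i/h$. Consider a clause $C$ whose literals lie in blocks $i_1,i_2,i_3$, not necessarily distinct. Let $S_C$ consist of the numbers $a_1+Ha_2+H^2a_3$, with $a_j\in I$, such that for some $j$ the $j$-th literal is true when block $i_j$ has the value $a_j$. Define
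$$F_C=g_{S_C}(u_{i_1}+Hu_{i_2}+H^2u_{i_3})+\sum_{j=1}^3g_I(u_{i_j})\ge0 .$$

If $u\in I^{m'}$ satisfies $C$, then $F_C=0$. If the nearest point of $I^{m'}$ to $u$ violates $C$, then $F_C\ge1$. Indeed, either one of the last three terms equals 1, or the argument of $g_{S_C}$ is within $1/2$ of an integer outside $S_C$.

*Realizing the penalties.* Put $\lambda=h/(20H^5)$. Then $\lambda^2(F_C-4)$ is a sum of at most $24H^3$ terms $\pm z_+^2$. Each $z$ is affine in $Y$, satisfies $|z|\le1$, and takes values in $[-h,h]$ on $[0,h]^{m'}$.

Replace each negative term $-z_+^2=(-z)_+^2-z^2$ by
$$(-z)_+^2+(1-z^2/2)_+^2-1 .$$
This increases it by an amount in $[0,z^4/4]$. Now every nonconstant term is realized by a query. Pad with queries of zero loss, so that each clause has exactly $48H^3$ queries.

With $\bar F$ the average of $F_C$ over the clauses, we obtain
$$f=\mathrm{const}+\mu\,(\bar F+\mathcal E),\qquad\mu=\frac{\gamma^2\lambda^2}{768H^3}.$$
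Here $\mathcal E\ge0$ everywhere. On $[0,h]^{m'}$ we have $\mathcal E=O(H^{13}h^2)$, which is less than $\gamma_0/2$ for large $\nu$.

Put $\varepsilon=\mu\gamma_0/2$. If the formula is satisfiable, every $\varepsilon$-minimizer has $\bar F<\gamma_0$. Rounding its vector $u$ then gives an assignment that violates less than a fraction $\gamma_0$ of the clauses. So an $\varepsilon$-minimizer decides the gap problem, and the reduction takes polynomial time.

*Choice of $t$.* We have $\Lambda=O(H^{13}\kappa/h^2)=O(H^{13}m')$. Hence $\Lambda\le2^{C_0t}m_0$, where $C_0$ depends only on $\gamma_0$.

- If $r\ge2^{C_0}$, take $t=\lfloor(\log_2r)/C_0\rfloor$ and $m=m_0$.
- Otherwise take $t=1$, and add unused parameters so that $m=\lceil2^{C_0}m_0/r\rceil$.

In both cases $\Lambda\le rm$ and $m\ln(1+r)=O(\nu)$, with an implied constant depending only on $\gamma_0$. An algorithm with the stated running time would therefore decide the gap problem in time $2^{O(c\nu)}\mathrm{poly}(\nu)$. For small $c$ this contradicts Gap-ETH. ∎
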